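# Finite termination and smoothed complexity of hybrid algorithms for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** An $m\times n$ system $Ax\ge b$ can be solved in a least squares sense by Newton's method, which terminates finitely, or by a cheap "fixed matrix" iteration. Dax combined the two and argued that the combination inherits finite termination. We show that it does not, in exact arithmetic and with minimum norm Newton directions. With Dax's bisection search there is one integer matrix $A$ for which it is undecidable, given $b$, whether the hybrid algorithm stops. With an exact line search, the hybrid algorithm with $p$ Newton steps per iteration stops on every system in $n$ unknowns if and only if $p\ge n$.

We then modify the Newton phase, keeping its cost at $O(mn^2)$ operations. The modified algorithm stops on every system and has polynomial smoothed complexity. After a Gaussian perturbation of size $\sigma\le1$ of data in $[-1,1]$, it finds an exact solution, with probability at least $1-\delta$, in a number of iterations that is polynomial in $m$, $1/\sigma$ and $1/\delta$.

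**Keywords** Linear inequalities · Least deviation problem · Hybrid algorithm · Finite termination · Undecidability · Smoothed analysis

## 1 Introduction

Let $A$ be a real $m\times n$ matrix with rows $a_i^T$, and let $b\in\mathbb R^m$. Whether or not the system

$$Ax\ge b \tag{1.1}$$

has a solution, we may ask for a point that violates it as little as possible. In the Euclidean norm this is the least deviation problem

$$\text{minimize}\quad F(x)=\|(b-Ax)_+\|^2. \tag{1.2}$$

Han [11] showed that Newton's method with an exact line search solves (1.2) in finitely many steps; see also [5, 16]. Each step requires a new factorization. Dax [7] introduced the fixed matrix iteration, which factorizes $A$ only once but converges linearly. Following an idea from [6, 15], he then alternated a batch of fixed matrix steps with one Newton step. None of his test problems needed more than three such hybrid iterations.

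Two questions arise. Does the hybrid algorithm always stop, and can its number of iterations be bounded?

Section 4 of [7] answers the first question affirmatively. The argument expects that the set of violated rows eventually agrees with the set violated at a solution. For a consistent system the latter set is empty, so the argument does not apply. Later work has extended the fixed matrix iteration to inexact solves [12]. Identification theory for degenerate problems confines the active set between two fixed sets [8, 10], but this does not determine the outcome of a single Newton step. To our knowledge, both questions have remained open.

We work in exact arithmetic, with zero stopping tolerance and Han's minimum norm direction. (The code in [7] uses a tolerance and a regularized direction.) We allow any fixed number $\mu\ge1$ of fixed matrix steps and $p\ge1$ of Newton steps per iteration. The results are as follows.

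1. With the bisection search of [7], termination is undecidable. This holds for one integer matrix, chosen according to $\mu$ and $p$, and for strictly feasible systems that Newton's method alone solves in one step (Theorem 2).
2. With an exact line search, termination is guaranteed for all systems in $n$ unknowns exactly when $p\ge n$. With bisection no $p$ suffices when $n\ge2$ (Theorems 1 and 3).
3. A modified Newton phase with an exact line search restores termination at a cost of $O(mn^2)$ operations per phase. On Gaussian perturbations of arbitrary normalized data, the modified algorithm finds an exact solution in polynomially many iterations with high probability. For the original algorithm the same bound holds on the inconsistent instances (Theorems 3 and 4).

Several ideas come from earlier work. The growth of the working set near a solution is the mechanism of Han's proof. Counter machines are a standard route to undecidability for piecewise affine maps [3]. The task here is to make a convergent descent method for a convex function run one.

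Smoothed analysis is due to Spielman and Teng [18]. It has been applied to the perceptron [4], to interior point methods and their termination [9, 17], and to gradient methods for games [1]. Our proof shares their use of condition estimates, and includes a continuous version of the isolation argument of [2]. We know of no earlier smoothed bound for a finite Newton-type method for (1.2).

Section 2 defines the algorithm. Sections 3 and 4 contain the negative results, and Sections 5 and 6 the positive ones.

## 2 The hybrid algorithm

Put $r(x)=b-Ax$ and $y(x)=r(x)_+$, and define

$$N(x)=\{i\mid r_i(x)>0\},\qquad J(x)=\{i\mid r_i(x)\ge0\}.$$

We call $J(x)$ the working set. A subscript $J$ selects rows, $P=AA^+$ is the orthogonal projector on the range of $A$, and $\mathbf 1$ is a vector of ones.

A point is optimal if and only if $A^Ty(x)=0$. Let $F^*$ be the optimal value and $\Delta(x)=F(x)-F^*$. All optimal points share one vector $y^*$, the shortest element of the closed convex set $\{y\mid Ax+y\ge b\text{ for some }x\}$. Hence

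$$\|y(x)-y^*\|^2\le\Delta(x). \tag{2.1}$$

A **fixed matrix step** replaces $x$ by $x^+=x+A^+y(x)$. Since $r(x^+)\le y(x)-Py(x)$,

$$F(x^+)\le F(x)-\|Py(x)\|^2. \tag{2.2}$$

A **Newton step** computes $u=A_J^+r_J(x)$, where $J=J(x)$, and moves to $x+\theta u$. We call $\hat x=x+u$ the Newton point. The *bisection search* takes the first $\theta$ among $1,\frac12,\frac14,\dots$ that reduces $F$. The *exact line search* takes the smallest minimizer of $F(x+\theta u)$ over $\theta\ge0$.

The algorithm $H(\mu,p)$ starts at $x=0$ and stops as soon as the current point is optimal. One iteration has two parts.

**Step 1:** Take $\mu$ fixed matrix steps.

**Step 2:** Take $p$ Newton steps.

The algorithm of [7] has $p=1$, bisection, and $\mu=\max\{33,(m+n)/4\}$.

The following observation will be used in both directions.

**Lemma 1** *Let $x$ be nonoptimal, let $J=J(x)$, and suppose that $A_J\hat x\le b_J$. If $\hat x$ is optimal, both line searches return it. Otherwise the exact line search returns a point $x^+$ with $\theta<1$, such that $J\subset J(x^+)$ and some row outside $J$ is violated at $x^+$.*

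*Proof* For $0\le\theta\le1$ the rows in $J$ remain in the working set. Thus

$$F(x+\theta u)=\|r_J(x)-\theta A_Ju\|^2+\psi(\theta),$$

where $\psi$ collects the other rows. We have $A_J^TA_Ju=A^Ty(x)\neq0$. So the first term has a negative derivative on $[0,1)$ and a zero derivative at $1$. The function $\psi$ is convex and nonnegative, and $\psi(0)=0$.

If $\psi(1)=0$, then $A^Ty(\hat x)=0$ and $F$ decreases strictly along the segment, so both searches take $\theta=1$. If $\psi(1)>0$, then $\psi'(1)>0$. In this case $\hat x$ is not optimal and the minimizer has $\theta<1$. At the minimizer $\psi'(\theta)>0$, so a row outside $J$ is violated. □

## 3 The loss of finite termination

The two kinds of step use different inner products, and these can be prescribed independently. Let $G$ and $K$ be positive definite matrices of order $\nu\le n$, with $I-K$ positive definite. Let $A$ consist of the rows of

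$$C=[\,G^{1/2},\ 0\,]\qquad\text{and}\qquad D=\operatorname{diag}\big((K^{-1}-I)^{1/2}G^{1/2},\ I_{n-\nu}\big).$$

Then $CC^T=G$ and $C(A^TA)^{-1}C^T=K$.

Write $s=Cx-b_C$, where $b_C$ is the part of $b$ that belongs to $C$. While the rows of $D$ are strictly satisfied, a fixed matrix step and a Newton step act by

$$s\mapsto s+K(-s)_+\qquad\text{and}\qquad s\mapsto s-\theta\,G_{\cdot J}G_{JJ}^{-1}s_J,\quad J=\{i\mid s_i\le0\}. \tag{3.1}$$

The initial $s$ is chosen through $b_C$. In all our examples $s$ tends to zero geometrically, so the iterates and the Newton points stay bounded. We make the right-hand sides of $D$ so negative that these rows never interfere. The system is then consistent, and the algorithm cannot stop while $s$ has a negative entry.

**Example** Take $p=1$, bisection, and

$$G=\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix},\qquad K=\eta\begin{pmatrix}2&1\\1&2\end{pmatrix},$$

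with $\gamma<1$ close to $1$ and $\eta>0$ small. Start at $s=(-1,0)$, from which one Newton step would solve the problem.

The fixed matrix steps lead to $(-\rho,(1-\rho)/2)$, where $\rho=(1-2\eta)^\mu$, and so release the second row. The Newton point is then $(0,-\kappa)$, where $\kappa=\gamma\rho-(1-\rho)/2\in(0,\rho)$. It is accepted, and the process repeats with the rows exchanged. Each iteration multiplies $F$ by $\kappa^2$, which can be arbitrarily close to $1$.

More Newton steps, or a better line search, do not easily remove the difficulty.

**Theorem 1** *Let $\mu,p\ge1$ and $n\ge2$.*

(i) *There is a consistent system in $n$ unknowns on which $H(\mu,p)$ with bisection never stops.*

(ii) *If $p<n$, there is a nonempty open set of data $(A,b)$, with $m=n+p+1$, on which $H(\mu,p)$ with the exact line search never stops.*

*Proof* (i) Let $\gamma$ be a large power of two, and take

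$$G=\begin{pmatrix}1&-\gamma\\-\gamma&2\gamma^2\end{pmatrix},\qquad K=\begin{pmatrix}1/2&\kappa\\\kappa&1/2\end{pmatrix}.$$

From $s=(-1,\gamma\xi)$ with $\xi>0$, a Newton step of length $\theta$ leads to $(\theta-1,\gamma(\xi-\theta))$. Define

$$\theta_l=4^{-l-1}/\gamma,\qquad \xi_0=\frac1{3\gamma},\qquad \xi_{l+1}=\frac{\xi_l-\theta_l}{1-\theta_l}.$$

By induction $\xi_l/\theta_l\to4/3$ as $\gamma\to\infty$. Fix $\gamma$ so that $\theta_l<\xi_l<\frac32\theta_l$ and $\gamma^2\theta_l\ge16$ for $0\le l\le p$.

At $\xi=\xi_l$ every trial $\theta\ge2\theta_l$ is rejected, because $\gamma^2(\theta-\xi_l)^2\ge\gamma^2\theta^2/16\ge2\theta$. The trial $\theta_l$ is accepted. Hence $p$ Newton steps take $(-1,1/3)$ to a positive multiple, smaller than one, of $(-1,\gamma\xi_p)$.

Now define $\kappa$ by $\gamma\xi_p+2\kappa(1-2^{-\mu})=2^{-\mu}/3$. Then $|\kappa|<1/3$, so $K$ is admissible. The fixed matrix steps take $(-1,\gamma\xi_p)$ to $2^{-\mu}(-1,1/3)$, and the second entry stays positive on the way. Started at $(-1,\gamma\xi_p)$, the algorithm therefore repeats itself forever at a decreasing scale.

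(ii) Let $\nu=p+1$. Let $G$ be tridiagonal, with ones on the diagonal and $-\epsilon$ next to it. Put $K_{ij}=\epsilon^{|i-j|}k_{|i-j|}$, where

$$\sum_{j\ge0}k_jz^j=1-\tfrac12\big(1-(1+\eta)z\big)^{1/\mu}.$$

We fix $\eta>0$ below and then let $\epsilon\to0$. Since $G\to I$ and $K\to I/2$, both are admissible for small $\epsilon$. Write

$$-s_i=\alpha\epsilon^{i-1}\xi_i,\qquad\alpha>0. \tag{3.2}$$

A fixed matrix step replaces $\xi_i$ by $\xi_i-\sum_{j\le i}k_{i-j}(\xi_j)_++O(\epsilon^2)$. Omit the last term. If all $\xi_i$ are positive, the step multiplies $\sum\xi_iz^{i-1}$ by $\frac12(1-(1+\eta)z)^{1/\mu}$, modulo $z^\nu$. From $\xi=\mathbf 1$, the first $l$ steps thus produce

$$2^{-l}\,\frac{(1-(1+\eta)z)^{l/\mu}}{1-z},$$

provided that the earlier vectors were positive. For $l<\mu$ and $\eta=0$ all coefficients are positive. Fix $\eta\in(0,1/\nu)$ so small that the first $\nu$ coefficients remain positive for each $l<\mu$. After $\mu$ steps the vector is $2^{-\mu}(1,-\eta,\dots,-\eta)$.

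By continuity, there is a compact neighbourhood $U$ of $\mathbf 1$ with the following property. For $\xi\in U$ and small $\epsilon$, the vector $\xi'$ produced by Step 1 satisfies

$$\xi'_i<0\quad(i\ge2),\qquad \rho_j:=\xi_1'+\dots+\xi_j'>0\quad(j\ge1),$$

and these quantities are bounded away from zero. All $o(1)$ terms below are uniform on $U$.

We claim that after $j-1$ Newton steps the entries $s_i$ with $i>j$ are unchanged, and

$$-s_i=\alpha\epsilon^{2j-i-1}(\rho_j+o(1)),\qquad i\le j. \tag{3.3}$$

This holds for $j=1$. Assume it for some $j\le p$, so that $J=\{1,\dots,j\}$. The last entry of $-G_{JJ}^{-1}s_J$ is $\lambda=\alpha\epsilon^{j-1}(\rho_j+o(1))$. The Newton step multiplies $s_J$ by $1-\theta$. The only other entry that it changes is

$$-s_{j+1}(\theta)=\alpha\epsilon^j\xi'_{j+1}+\theta\epsilon\lambda .$$

This is positive at $\theta=1$. By Lemma 1 the exact step has $\theta<1$, and it satisfies

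$$(1-\theta)\|s_J\|^2=-\epsilon\lambda\,s_{j+1}(\theta).$$

As $\|s_J\|^2=\alpha^2\epsilon^{2j-2}(\rho_j^2+o(1))$, we first get $1-\theta=O(\epsilon^2)$, and then $1-\theta=\epsilon^2(\rho_{j+1}/\rho_j+o(1))$. This proves (3.3) for $j+1$.

After $p$ Newton steps we have $-s_i=\alpha'\epsilon^{\nu-i}(1+o(1))$, with $\alpha'=\alpha\epsilon^{p}\rho_\nu$. This is (3.2) with the rows in reverse order, and $G$ and $K$ are invariant under the reversal. Fix $\epsilon$ so small that the new $\xi$ always lies in the interior of $U$ and $\alpha'<\alpha/2$. Starting from $\xi=\mathbf 1$, the algorithm never stops.

Every working set used in a Newton step is determined by strict inequalities. One iteration therefore depends continuously on $(G,K,s)$ near the compact set considered, in either order of the rows. So the conclusion persists under small changes of $(A,b)$. □

Part (ii) shows that the failure cannot be dismissed as an event of probability zero.

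## 4 Termination is undecidable

We now show that the hybrid algorithm can carry out an arbitrary computation. The idea is that a block of nearly parallel rows is violated or satisfied as a whole, like a single row. Yet a Newton step on that block projects onto a subspace of our choice. The fixed matrix steps serve only to release the previous blocks.

**Theorem 2** *For every $p\ge1$ there are integers $m$ and $n$ with the following property. For every $\mu\ge1$ there is an integer $m\times n$ matrix $A$, with $A^TA$ a multiple of $I$, for which it is undecidable whether $H(\mu,p)$ with bisection stops on a given integer vector $b$. This remains true for vectors $b$ such that $Ax>b$ is solvable and a single Newton step from $x=0$ solves* (1.2).

Since $m$ and $n$ do not depend on $\mu$, the theorem includes the choice of $\mu$ in [7].

*Proof* **The machine.** A two-counter machine has finitely many states and counters $c_1,c_2\in\{0,1,2,\dots\}$. In each state it does one of the following:

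- it halts;
- it moves to another state, possibly incrementing a counter;
- it branches on whether a counter is zero, decrementing the counter if it is not.

There is a fixed machine for which halting, as a function of the initial counters, is undecidable [14, Ch. 14]. By inserting idle states we may assume that its transition graph has no loops, and that at most one edge joins any two states, in either direction.

Encode the counters by

$$d=(d_0,d_1,d_2)^T=t\,(1,2^{-c_1},2^{-c_2})^T,$$

and call $t>0$ the scale. Each edge $q\to q'$ has a diagonal matrix $L$, with diagonal entries in $\{1,2\}$, such that $Ld$ encodes the new counters. For example, $\operatorname{diag}(2,1,2)$ increments $c_1$, and $\operatorname{diag}(1,2,1)$ decrements it.

For $q\ne q'$ define a linear form $\lambda_{qq'}(d)$ as follows. It is $d_0$ if there is no edge $q\to q'$, and $-d_0$ if this edge is unconditional. For a test of $c_i$ it is $3d_0-4d_i$ on the zero branch and $4d_i-3d_0$ on the other branch. Then $t\le|\lambda_{qq'}(d)|\le3t$, and $\lambda_{qq'}(d)<0$ exactly when the machine moves from $q$ to $q'$.

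**The subspaces.** For each state $q$ take zero-one vectors

$$v_{q,0},\ v_{q,1},\ v_{q,2},\ f_{q,1},\dots,f_{q,p-1}\in\mathbb R^n,$$

each with exactly $\beta$ ones. For every edge $q\to q'$, let the supports of $v_{q,i}$ and $v_{q',i}$ share $L_{ii}$ positions. Let the supports of $v_{q,0}$ and each $f_{q',j}$ share one position. There are no other overlaps.

Choose $\beta\ge4\cdot64^p$ so large that every vector also has a position of its own. Choose $n$ so that some coordinate vector $e$ is orthogonal to all of them.

Put $B_q=[v_{q,0},v_{q,1},v_{q,2}]$. For $1\le j\le p$, let $V_{q,j}$ be spanned by the columns of $B_q$ and by $f_{q,j},\dots,f_{q,p-1}$. Let $\Pi_{q,j}$ be the orthogonal projector on $V_{q,j}$. A *standard point* of type $(q,j)$ and scale $t$ is a vector

$$z=B_qd+\tau(f_{q,j}+\dots+f_{q,p-1}),\qquad\tau\in\{t/2,\,t\},$$

where $d$ encodes the counters at scale $t$.

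The vectors belonging to one state are orthogonal. So for $j<p$ the point $\Pi_{q,j+1}z$ is standard, of type $(q,j+1)$, with the same $d$. If $j=p$ and the machine moves to $q'$, then

$$\Pi_{q',1}z=\beta^{-1}\big(B_{q'}Ld+t(f_{q',1}+\dots+f_{q',p-1})\big). \tag{4.1}$$

This point is standard, of type $(q',1)$. It encodes the new counters at a scale of at most $2t/\beta$.

In these two cases we call $(q,j+1)$ and $(q',1)$, respectively, the *next label* of $z$. There is no next label if $j=p$ and $q$ is a halting state.

**The tests.** Using the unshared positions, we can find integer vectors $\ell_{q,j}\perp e$ with any prescribed integer products with the vectors above. For $q'\neq q$ we require

$$\ell_{q',1}^TB_qd=\lambda_{qq'}(d),\qquad \ell_{q',1}^Tf_{q,i}=8,$$

$$\ell_{q',j}^TB_qd=d_0,\qquad \ell_{q',j}^Tf_{q,i}=0\qquad(j\ge2).$$

Within one state we require $\ell_{q,j}^TB_q=0$, and that $\ell_{q,j}^Tf_{q,i}$ equal $2$, $-1$ or $0$ according as $i<j-1$, $i=j-1$ or $i\ge j$. Thus $\ell_{q,j}\perp V_{q,j}$.

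At a standard point $z$ of type $(q,j)$ and scale $t$, substitution shows that $\ell^Tz$ is

- zero for the labels $(q,1),\dots,(q,j)$;
- in $[-3t,-t/2]$ for the next label;
- at least $t/2$ for every other label.

For instance, if $j<p$ and $q'\ne q$, then $\ell_{q',1}^Tz\ge8\tau-3t\ge t$.

**The matrix.** Put $\omega_1=1$ and $\omega_j=64^{p+1-j}$ for $2\le j\le p$. Block $(q,j)$ consists of the $n+1$ integer rows

$$\omega_j(\Gamma\ell_{q,j}+\Gamma'e+w)^T,$$

where $w$ runs over the zero vector and the columns of $\beta(I-\Pi_{q,j})$. These rows span $V_{q,j}^\perp$.

Choose the integer $\Gamma$ so that $|w^Tz|\le\Gamma t/4$ for all such $w$ and all standard points of scale $t$. Then choose the integer $\Gamma'$ so large that every row has a positive product with $e$ and with every other row. Let $C$ collect all the blocks.

Standard points are orthogonal to $e$. Hence, at a standard point of type $(q,j)$, the entries of $Cz$ are zero in the blocks $(q,1),\dots,(q,j)$. In the next block, of weight $\omega$, they lie in

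$$[-4\omega\Gamma t,\ -\omega\Gamma t/4]. \tag{4.2}$$

In all other blocks they are positive.

For a large integer $\Lambda$, the matrix $\Lambda I-C^TC$ is diagonally dominant. It is therefore a nonnegative integer combination of the $n^2$ matrices $ww^T$ with $w=e_i$ or $w=e_i\pm e_j$. Writing each coefficient as a sum of four squares gives $\Lambda I-C^TC=D^TD$, where $D$ is an integer matrix with $4n^2$ rows. Let $A$ consist of $C$ and $D$. Then $A^TA=\Lambda I$, and the size of $A$ is independent of $\Lambda$.

**The run.** Consider the system $Cx\ge0$, $Dx\ge-R\mathbf 1$. Start at the integer standard point $x^0=B_{q_0}d$ of scale $2^{c_1+c_2}$, where $q_0$ is the initial state. Take an integer $R>\|D\|\,\|x^0\|$.

As long as the rows of $D$ are strictly satisfied, a fixed matrix step multiplies $x$ by $I-\Lambda^{-1}C_J^TC_J$. The Newton point is the orthogonal projection of $x$ on the null space of $C_J$. Neither operation increases $\|x\|$, so the rows of $D$ stay strictly satisfied throughout.

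Suppose that an iteration starts at a standard point $z$ of type $(q,p)$ and scale $t$, and that the machine moves to $q'$. Only block $(q',1)$ is violated. A fixed matrix step adds a positive combination of the violated rows, so it strictly increases every entry of $Cx$. The increase is at most a constant times $t/\Lambda$, with a constant independent of $\Lambda$. Choose $\Lambda$ so that $\mu$ steps increase each entry by at most $\Gamma t/8$.

After Step 1, every row of block $(q',1)$ is then violated by at least $\Gamma t/8$, and all other rows are strictly satisfied. The total displacement lies in $V_{q',1}^\perp$. Consequently the first Newton point is exactly (4.1). By (4.2), passing to it multiplies $\sqrt F$ by at most

$$\frac{4\cdot64^{p-1}\Gamma\cdot2t/\beta}{\Gamma t/8}\le\frac14,$$

so the unit step is accepted.

At a standard point of type $(q',j)$ with $j<p$, the working set consists of the blocks $(q',1),\dots,(q',j+1)$. Its null space is $V_{q',j+1}$, so the Newton point is standard, of type $(q',j+1)$. The scale is unchanged, and the weight of the violated block, if there still is one, drops by a factor of $64$. By (4.2), $\sqrt F$ is again multiplied by at most $1/4$, and the unit step is accepted.

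Thus one hybrid iteration performs exactly one move of the machine. The current point is feasible precisely when it has type $(q,p)$ with $q$ a halting state. The system is strictly feasible at small positive multiples of $e$. So the algorithm stops if and only if the machine halts.

At $x^0$ itself the working set has null space $V_{q_0,p}\cap V_{q',1}=\{0\}$. One Newton step would therefore reach the feasible point $0$. Finally, translating $x^0$ to the origin gives an integer right-hand side that is computable from the initial counters. □

It follows that, for this one matrix, no computable function of $b$ bounds the length of the runs that do stop. Since $A^TA=\Lambda I$, the theorem also holds if the Newton direction is chosen to minimize $\|Au\|$ rather than $\|u\|$.

## 5 A hybrid algorithm that always terminates

In the construction of Section 4, the cheap steps discard rows that Newton's method still needs. This suggests that the Newton phase should continue for as long as it is collecting rows, much as the methods of [6, 15] finish their work on a face before leaving it. Let $H^*(\mu)$ be the algorithm whose iteration is as follows.

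**Step 1:** Take $\mu$ fixed matrix steps.

**Step 2:** Take a Newton step with the exact line search. If the new working set contains the old one and its rows have a larger rank, repeat Step 2.

Step 2 is executed at most $\operatorname{rank}(A)$ times in one iteration. The working sets used are nested. Hence $(A_J^TA_J)^+$ and its rank can be maintained by at most $m$ rank-one updates, each costing $O(n^2)$ operations [13]. The rest of a Newton step costs $O(mn)$ operations, including a line search that repeatedly tests the median breakpoint. The whole Newton phase thus costs $O(mn^2)$ operations, the usual bound for a single Newton step.

**Theorem 3** *The algorithm $H^*(\mu)$ stops on every system. So does $H(\mu,p)$ with the exact line search, if $p\ge\operatorname{rank}(A)$. If the rows with $y_i^*>0$ have the same rank as $A$, then every $H(\mu,p)$ stops, with either line search.*

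*Proof* Suppose that the run is infinite, and let $x_k$ be the point at which iteration $k$ starts. Since $F$ never increases, (2.2) gives $Py(x_k)\to0$. The range of the map $x\mapsto y(x)$ is a finite union of polyhedra, and so it is closed. A cluster point of the bounded sequence $y(x_k)$ is thus of the form $y(\tilde x)$ with $Py(\tilde x)=0$. Hence $\Delta(x_k)\to0$.

For an index set $J$, let $X_J$ be the polyhedron on which $r_i\ge0$ for $i\in J$ and $r_i\le0$ for $i\notin J$. On $X_J$ we have $F=\|r_J\|^2$, and the minimum is attained if $X_J$ is nonempty. There are finitely many sets $J$. So once $\Delta(x)$ is small enough, $X_{J(x)}$ contains an optimal point $x^*$. That is,

$$N(x^*)\subset J(x)\subset J(x^*).$$

Write $J=J(x)$. Then $A_J^Tr_J(x^*)=A^Ty^*=0$, and therefore $A_J\hat x=A_Jx^*\le b_J$. Lemma 1 applies.

If the rows in $N(x^*)$ have the rank of $A$, then $A\hat x=Ax^*$. Both searches return this optimal point, which proves the last assertion.

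In general, the exact search either returns an optimal point, or keeps $J$ and violates a row $j\notin J$. If $a_j^T$ were in the row space of $A_J$, we would have $a_j^T\hat x=a_j^Tx^*\ge b_j$. Since also $a_j^Tx>b_j$, this row could not be violated between $x$ and $\hat x$. Hence the rank increases.

The rank is at least one at a nonoptimal point. An optimal point is therefore reached within $\operatorname{rank}(A)$ consecutive Newton steps, a contradiction. □

Theorems 1 and 3 together give the threshold. *With the exact line search, $H(\mu,p)$ stops on every system in $n$ unknowns if and only if $p\ge n$.* The last assertion of Theorem 3 describes a case in which the conclusion of [7] is correct.

## 6 Smoothed complexity

Let the entries of $\bar A$ and $\bar b$ be arbitrary numbers in $[-1,1]$. Obtain $A$ and $b$ by adding independent normal variables with mean zero and standard deviation $\sigma\in(0,1]$.

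**Theorem 4** *Let $0<\delta<1$ and $M=100m/(\sigma\delta)$. With probability at least $1-\delta$, both of the following statements hold for every $\mu\ge1$.*

(i) *$H^*(\mu)$ stops at an exact solution of* (1.2) *within $\lceil M^{30}/\mu\rceil$ iterations.*

(ii) *If the perturbed system is inconsistent, the same is true of every $H(\mu,p)$, with either line search.*

The two kinds of step have separate roles in the proof. The fixed matrix steps converge linearly, at an inverse polynomial rate. The Newton phase finishes from an exponentially small gap, and at that scale we can afford a union bound over all working sets.

*Proof* If $m\le n$, then $P=I$ almost surely, and one fixed matrix step suffices. Assume that $m>n$, so that $M\ge200$. Put

$$\eta=2^{-m}M^{-3},\qquad R=2M^3.$$

We first define four events.

**(a) Size.** We require $\|[A,b]\|_F\le M$. By Markov's inequality this fails with probability at most $2m^2/M^2$.

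**(b) Two margins.** We require $|\rho|\ge M^{-2}$ and $|\psi|\ge M^{-2}$, where

$$\rho=\max_{\|z\|_\infty=1}\min_i a_i^Tz,\qquad \psi=\sup_x\min_i(a_i^Tx-b_i).$$

The number $\rho$ is the largest of $2n$ quantities, obtained by fixing some $z_k=\pm1$. Adding $t$ to every entry of column $k$ changes the corresponding quantity by $\pm t$. The average of a column is normal with variance $\sigma^2/m$, and is independent of the deviations from that average. So each of these quantities lies in $(-M^{-2},M^{-2})$ with probability at most $\sqrt m/(\sigma M^2)$.

The same argument, applied to $b$, treats $\psi$. The total failure probability is at most $2m^{3/2}/(\sigma M^2)$.

**(c) General position.** For every set $S$ of at least $n$ rows, with $x_S=A_S^+b_S$, we require

$$\sigma_{\min}(A_S)\ge\eta,\qquad |a_j^Tx_S-b_j|\ge\eta\quad(j\notin S).$$

For the first condition it suffices to take $|S|=n$. If it fails, some row lies within $\sqrt n\,\eta$ of the span of the others. For a given row this has probability at most $\sqrt n\,\eta/\sigma$. For the second condition, $b_j$ is independent of $a_j^Tx_S$, which gives the bound $\eta/\sigma$. Summing over all choices gives a failure probability of at most $2m^{3/2}/(\sigma M^3)$.

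**(d) Isolation.** With $b$ fixed, let $\phi(A)$ be the minimum of $F$ on the box $\|x\|_\infty\le R$. Since the box contains the origin, $0\le\phi\le\|b\|^2$. Put $E_k=\mathbf 1e_k^T$ and define

$$W_{k,h}=2\phi(A)-\phi(A+hE_k)-\phi(A-hE_k)+2mR^2h^2,\qquad g_k(x)=x_k\mathbf 1^Ty(x).$$

In this section $x_k$ denotes the $k$th coordinate of $x$. For real $r$ and $t$ we have $(r-t)_+^2\le r_+^2-2tr_++t^2$. Hence, for $x$ in the box,

$$\phi(A\pm hE_k)\le F(x)\mp2hg_k(x)+mR^2h^2.$$

Using opposite signs at two points $x,x'$ of the box gives

$$2h|g_k(x)-g_k(x')|\le F(x)+F(x')-2\phi(A)+W_{k,h}. \tag{6.1}$$

Taking $x=x'$ to be a minimizer shows that $W_{k,h}\ge0$.

Condition on everything except the average of column $k$. Its normal density $f$ satisfies $\int|f''|\le m/\sigma^2$. In the integral that defines the conditional expectation, move the second difference from $\phi$ to $f$. This gives

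$$\mathbb E\,W_{k,h}\le h^2\Big(2mR^2+\frac m{\sigma^2}\,\mathbb E\|b\|^2\Big)\le M^7h^2.$$

We require $W_{k,h}\le M^{10}h^2$ for every $k$ and every power of two $h\in[\eta^5,2M]$. There are at most $5m+16\log_2M+2\le M$ such values of $h$. So the failure probability is at most $1/M$.

The four failure probabilities add up to less than $\delta$. From now on assume (a)–(d).

**Linear convergence.** We claim that

$$\|Py(x)\|^2\ge\frac{\Delta(x)}{4M^{28}}\qquad\text{if } F(x)\le F(0)\text{ and }\Delta(x)\ge\eta^{10}. \tag{6.2}$$

Write $y=y(x)$ and $\Delta=\Delta(x)$.

If $\rho>0$, take $z$ with $\|z\|_\infty=1$ and $Az\ge M^{-2}\mathbf 1$. Then $M^{-2}\|y\|\le y^TAz\le M^2\|Py\|$, which implies (6.2).

If $\rho<0$, every $x$ has a row with $a_i^Tx\le-M^{-2}\|x\|_\infty$. Since $F(0)\le M^2$, the set $\{F\le F(0)\}$ lies in the box. Also, the supremum defining $\psi$ is attained at some $\bar x$. There are two cases.

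If $\psi>0$, then $\bar x$ is feasible, so it lies in the box, and

$$M^{-2}\|y\|\le y^TA(\bar x-x)\le M^5\|Py\|.$$

This again implies (6.2).

If $\psi<0$, then $\mathbf 1^Ty^*\ge M^{-2}$ and $\phi(A)=F^*$. Apply (6.1) to $x$ and an optimal point $x^*$, with a power of two $h\in[\sqrt\Delta,2\sqrt\Delta)$. We obtain $|g_k(x)-g_k(x^*)|\le(1+M^{10})\sqrt\Delta$. By (2.1),

$$|x_k-x_k^*|\,\mathbf 1^Ty^*\le|g_k(x)-g_k(x^*)|+R\sqrt{m\Delta}\le2M^{10}\sqrt\Delta.$$

Hence $\|x-x^*\|\le M^{13}\sqrt\Delta$. Convexity now gives

$$\Delta\le2y^TA(x^*-x)\le2M^{14}\sqrt\Delta\,\|Py\|,$$

and (6.2) is proved.

Newton steps do not increase $F$, and $\ln(M^2/\eta^{10})\le M$. By (2.2) and (6.2), we therefore have $\Delta\le\eta^{10}$ after at most $M^{30}$ fixed matrix steps. It remains to show that the next Newton phase reaches a solution.

**Consistent systems.** Suppose that $F(x)\le\eta^{10}$, and that $J(x)$ contains a set $S$ of $n$ rows and a further row $j$. Then $\|x-x_S\|\le\eta^4$, and

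$$|a_j^Tx_S-b_j|\le\eta^5+M\eta^4<\eta,$$

contrary to (c). So every working set from now on has at most $n$ rows, and these rows are independent by (c).

In particular $A_J\hat x=b_J$. By Lemma 1, each Newton step either solves the problem or strictly enlarges the working set, and hence its rank. Step 2 of $H^*(\mu)$ therefore continues until it finds a solution.

**Inconsistent systems.** Let $x^*$ be optimal and $N^*=N(x^*)$. Since $A^Ty^*=0$ and $y^*\neq0$, the rows in $N^*$ are dependent. Thus $|N^*|>n$.

For any $j$, put $S=N^*\setminus\{j\}$. Then $A_S^Tr_S(x^*)=-y_j^*a_j$, so

$$\|x_S-x^*\|\le M|r_j(x^*)|/\eta^2.$$

By (c), $\eta\le(1+M^2/\eta^2)|r_j(x^*)|$. It follows that

$$|r_j(x^*)|\ge\frac{\eta^3}{2M^2}>M\eta^4\qquad\text{for all }j. \tag{6.3}$$

Now let $\Delta(x)\le\eta^{10}$. By (2.1) and (6.3), all rows in $N^*$ are violated at $x$. Therefore $\|A_{N^*}(x-x^*)\|\le\eta^5$, and so $\|x-x^*\|\le\eta^4$. A second use of (6.3) gives $J(x)=N^*$. The Newton point is then $x^*$, and both searches return it. This completes the proof of (i) and (ii). □

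## 7 Concluding remarks

Extra descent steps can destroy the finite termination of Newton's method. With bisection they make termination undecidable. With an exact line search, $n$ consecutive Newton steps are needed in general to restore it, but these steps can share one updated factorization. The resulting algorithm always stops, and its cheap steps give it a polynomial smoothed bound.

The results have limits. The exponent in Theorem 4 is crude, and the bound holds with high probability rather than in expectation. It does not account for iteration counts as small as those in [7], and it does not compete with the bounds for interior point methods. Theorem 2 is proved only for bisection. We do not know whether it holds for the exact line search with $p<n$.
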